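# Trading on News Forecasts under Proportional Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A text model delivers a term structure of expected returns. We ask how much of the attainable profit such forecasts secure when trading costs are proportional. We consider a stock with a known constant cost $c$, a constant conditional variance, and an arbitrary square-integrable expected-return process. For every $K>2$, an explicit rule that sees only the forecasts earns, net of costs, at least $(1-2/K)/6$ of the Sharpe ratio of the fully informed optimal strategy paying cost $Kc$. With other thresholds the fraction tends to one as $K\to\infty$. Standard receding-horizon optimization also has a universal guarantee once its cost parameter is inflated. The factor two is sharp: for $K<2$, no forecast-based strategy can guarantee a positive fraction. Equivalently, forecasts suffice to compete at the same cost with strategies that spend at most a share $q$ of gross profit on trading when $q<1/2$, and they do not when $q>1/2$. The guarantees extend to many stocks with uncorrelated idiosyncratic risk. Calendar-time portfolios have no such guarantee.

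**Key words:** News Sentiment, Transaction Costs, Certainty Equivalence, Model Predictive Control, Shadow Prices, Calendar-Time Portfolios

## 1 Introduction

Ke, Kelly, and Xiu (2019) extract a sentiment score from news articles and trace its absorption into prices over the following days. Trading on the score earns a Sharpe ratio of 4.3 before costs, but it replaces almost the whole portfolio each day. They therefore propose an exponentially weighted calendar-time (EWCT) portfolio, whose best Sharpe ratio after proportional costs is 2.3. Their analysis does not say whether a better rule could earn far more, or whether it would need more than a sentiment score and an assimilation curve as inputs.

With quadratic costs the answer is known. The optimal trade depends on the future only through expected returns (Simon, 1956; Gârleanu and Pedersen, 2013). With proportional costs this certainty equivalence fails. The value of a position depends on the chance that later news will offer a cheap way out of it. The optimum therefore depends on the entire law of the news flow, including its clustering and its tails. A return-prediction model estimates none of this.

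We show that certainty equivalence survives in an approximate form. Let $\mathrm{SR}^*(c)$ be the best net Sharpe ratio at cost $c$ among all strategies, including those that use information absent from the forecasts. Costs and conditional variances are constant, and the dynamics of expected returns are unrestricted. For each $K>2$ we give a rule $w$, computed from the forecasts alone, whose net Sharpe ratio satisfies

$$
\mathrm{SR}_c(w)\ \ge\ \frac16\Big(1-\frac2K\Big)\,\mathrm{SR}^*(Kc). \tag{1}
$$

The constant does not depend on the horizon, the number of time scales in the signal, or the distribution of news. A bound of the same kind, with a smaller constant, holds for a method in common use: plan as if the forecasts were certain, overstate the cost, and re-solve each day.

The number two in (1) cannot be lowered. For each $K<2$ there is a news flow in which no forecast-based strategy profits at cost $c$, while an investor who knows the dates of future news profits at cost $Kc$.

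Existing results for proportional costs require more structure or give a different kind of guarantee. De Lataillade et al. (2012) solve a problem with a single Markov predictor. Martin (2012), Kallsen and Muhle-Karbe (2017), and Ma and Smith (2025) obtain approximations for small costs. Brown and Smith (2011) and Moallemi and Sağlam (2017) evaluate heuristics against bounds computed for specified models. Boyd et al. (2017) develop the receding-horizon method, including the cost multiplier that we analyze. Smerlak (2026) studies optimal filters for predictive signals under price impact.

The closest model-free results come from online optimization. Bansal et al. (2015) attain twice the optimal sum of tracking error and trading cost. Here that sum is the shortfall from frictionless utility, so the bound gives no assurance of profit once the optimal shortfall exceeds one half of that utility. Chen et al. (2015) obtain additive regret bounds under a model of forecast errors. We know of no earlier multiplicative guarantee on net performance for arbitrary return dynamics and costs of any size.

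Several of our tools are standard. The dual variables are shadow prices (Jouini and Kallal, 1995), in the projection form used for total variation (Chambolle, 2004). Slicing a position into on-off decisions is the link between singular control and switching (Guo and Tomecek, 2008). Discounted forecasts appear in Gârleanu and Pedersen (2013), and comparison with a handicapped optimum goes back to Sleator and Tarjan (1985). The new step is to give each slice its own discount rate and to splice its discounted forecast with the shadow price of the unknown optimum.

Section 2 presents the model and the rules, Section 3 applies them to news, and Section 4 concludes. Algorithms, formal statements, and proofs are in the appendix.

## 2 Methodology

### 2.1 Model Setup

Trading takes place on days $t=1,\dots,T$. Information is a filtration $(\mathcal F_t)$, with conditional expectation $\mathbb E_t$. The position $w_t$ chosen on day $t$ earns a return with conditional mean $\alpha_t$ and conditional variance one. Positions start and end at zero, so $w_0=w_{T+1}=0$. With $\Delta w_t=w_t-w_{t-1}$, define

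$$
\langle u,w\rangle=\mathbb E\sum_{t=1}^T u_tw_t,\qquad \|w\|^2=\langle w,w\rangle,\qquad \mathrm{TV}(w)=\mathbb E\sum_{t=1}^{T+1}|\Delta w_t|.
$$

Expected net profit and the net Sharpe ratio are

$$
P_c(w)=\langle\alpha,w\rangle-c\,\mathrm{TV}(w),\qquad \mathrm{SR}_c(w)=\frac{P_c(w)}{\|w\|}, \tag{2}
$$

with $\mathrm{SR}_c(0)=0$. As in dynamic mean-variance analysis, risk is measured by the sum of conditional variances. We write $\mathrm{SR}^*(c)$ for the supremum of $\mathrm{SR}_c(w)$ over adapted square-integrable $w$.

The *forecast curve* on day $t$ is $f_t(u)=\mathbb E_t\alpha_u$ for $u\ge t$, with $\alpha_u=0$ for $u>T$. A strategy is *forecast-based* if $w_t$ is a function of $f_1,\dots,f_t$.

### 2.2 Trading in Tranches

For a discount rate $\rho>0$, define the discounted remaining drift

$$
X_t^\rho=\sum_{h\ge0}(1+\rho)^{-(h+1)}f_t(t+h). \tag{3}
$$

Algorithm 1 divides the position into tranches indexed by $\rho$. A tranche goes long when $X^\rho_t$ rises above a threshold $b$, and closes when it falls to a lower threshold $a$. Short positions are symmetric.

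The indexing reflects the cost of risk. The marginal unit of a large position is expensive to hold, so it must recover its trading cost quickly and should discount the future heavily. The first unit can afford to wait. Theorem B.1 establishes (1). It also gives thresholds that attain the fraction $(1-40/\sqrt K)^{1/2}$ for $K>1600$.

### 2.3 Planning as if Forecasts Were Certain

Algorithm 2 solves the deterministic mean-variance problem for the current forecast curve, makes the first trade, and discards the rest of the plan. It plans with a cost $c'>c$, which leaves a margin on each trade to absorb later forecast revisions. Theorem B.2 shows that any such inflation gives a universal guarantee, with $K=5c'/c-3$.

### 2.4 The Limits of Forecast-Based Trading

Theorem B.3 shows that both concessions in (1) are necessary. No positive fraction can be guaranteed for $K<2$, and no finite $K$ allows the fraction one. In both examples the benchmark knows when news will arrive but not its direction. This knowledge changes no forecast.

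The threshold can also be stated without changing the benchmark's cost. Suppose a benchmark spends at most a share $q<1/2$ of its gross profit on trading. By Corollary B.4, the tranche rule's net Sharpe ratio is at least $(1-\sqrt{2q})^2/6$ times the benchmark's gross Sharpe ratio. For $q>1/2$ no such statement holds.

## 3 Application to News Sentiment

### 3.1 From Sentiment Scores to Positions

Let $\xi_s$ be the unexpected sentiment of day $s$, so that $\mathbb E_{s-1}\xi_s=0$. Let $k_h$ be the expected return per unit of sentiment $h$ days later. This gives the model

$$
\alpha_t=\sum_{s\le t}k_{t-s}\,\xi_s,\qquad f_t(u)=\sum_{s\le t}k_{u-s}\,\xi_s\quad(t\le u\le T). \tag{4}
$$

Under (4), both algorithms need only the scores and the assimilation curve. News may cluster, its intensity may depend on past news, and the curve may decay slowly or reverse. The guarantees are unaffected.

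### 3.2 Comparison Versus Calendar-Time Portfolios

A calendar-time portfolio adds up the responses to each day's news, so that $w_t=\sum_{s\le t}g_{t,s}(\xi_s)$ for deterministic functions $g_{t,s}$. The single-stock form of EWCT takes $g_{t,s}(\xi)$ proportional to $(1-\gamma)^{t-s}\operatorname{sgn}(\xi)$.

Proposition B.6 shows that this class has no guarantee like (1), even with independent news and exactly exponential assimilation. When single articles are too weak to pay for a trade, profit comes from waiting until several point the same way. An additive rule cannot wait in this manner.

### 3.3 Long-Short Portfolios and Estimation Error

When idiosyncratic returns are uncorrelated, the rules can be run stock by stock with the same constants. A zero-net-investment constraint is handled by doubling $K$. Error in the estimated expected returns lowers the guarantee by at most twice its norm. Corollary B.5 gives the precise statements.

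## 4 Conclusion

Under proportional costs, expected-return forecasts secure a fixed fraction of the optimal Sharpe ratio at any cost multiple above two, and no fraction at a multiple below two. This justifies, up to constants, estimating a text signal without also modeling the arrival of news.

Our constants are conservative, and we have not tested the rules on data. The boundary case $K=2$, random costs or variances, and general return covariances remain open.

## References

Bansal, N., A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, and C. Stein, 2015, A 2-competitive algorithm for online convex optimization with switching costs, *APPROX/RANDOM*.

Bertsekas, D., 2005, Dynamic programming and suboptimal control: A survey from ADP to MPC, *European Journal of Control* 11.

Boyd, S., E. Busseti, S. Diamond, R. Kahn, K. Koh, P. Nystrup, and J. Speth, 2017, Multi-period trading via convex optimization, *Foundations and Trends in Optimization* 3.

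Brown, D., and J. Smith, 2011, Dynamic portfolio optimization with transaction costs: Heuristics and dual bounds, *Management Science* 57.

Chambolle, A., 2004, An algorithm for total variation minimization and applications, *Journal of Mathematical Imaging and Vision* 20.

Chen, N., A. Agarwal, A. Wierman, S. Barman, and L. Andrew, 2015, Online convex optimization using predictions, *ACM SIGMETRICS*.

de Lataillade, J., C. Deremble, M. Potters, and J.-P. Bouchaud, 2012, Optimal trading with linear costs, *Journal of Investment Strategies* 1.

Gârleanu, N., and L. Pedersen, 2013, Dynamic trading with predictable returns and transaction costs, *Journal of Finance* 68.

Guo, X., and P. Tomecek, 2008, Connections between singular control and optimal switching, *SIAM Journal on Control and Optimization* 47.

Jouini, E., and H. Kallal, 1995, Martingales and arbitrage in securities markets with transaction costs, *Journal of Economic Theory* 66.

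Kallsen, J., and J. Muhle-Karbe, 2017, The general structure of optimal investment and consumption with small transaction costs, *Mathematical Finance* 27.

Ke, Z. T., B. Kelly, and D. Xiu, 2019, Predicting returns with text data, NBER Working Paper 26186.

Ma, C., and P. Smith, 2025, On the effect of alpha decay and transaction costs on the multi-period optimal trading strategy, arXiv:2502.04284.

Martin, R., 2012, Optimal multifactor trading under proportional transaction costs, arXiv:1204.6488.

Moallemi, C., and M. Sağlam, 2017, Dynamic portfolio choice with linear rebalancing rules, *Journal of Financial and Quantitative Analysis* 52.

Simon, H., 1956, Dynamic programming under uncertainty with a quadratic criterion function, *Econometrica* 24.

Sleator, D., and R. Tarjan, 1985, Amortized efficiency of list update and paging rules, *Communications of the ACM* 28.

Smerlak, M., 2026, Optimal trading filters and the value of predictive signals, arXiv:2610.24558.

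# Appendix

## A Algorithms

**Algorithm 1** (thresholds $0<a<b$).

S1. For each $\rho>0$, set $x^\rho_0=0$ and

$$
x_t^\rho=\begin{cases}\operatorname{sgn}(X_t^\rho),&|X_t^\rho|>b,\\ x_{t-1}^\rho,&|X_t^\rho|\le b\ \text{ and }\ x_{t-1}^\rho X_t^\rho>a,\\ 0,&\text{otherwise.}\end{cases}
$$

S2. Hold $w_t=b\int_0^\infty x_t^\rho\,d\rho$.

Here $\operatorname{sgn}$ takes values in $\{-1,0,1\}$. Since $|X_t^\rho|\le\max_u|f_t(u)|/\rho$, only tranches with $\rho<\max_u|f_t(u)|/a$ can be open. Hence $w$ is square-integrable.

**Algorithm 2** (planning cost $c'$).

S1. On day $t$, set $p_{t-1}=w_{t-1}$ and $p_{T+1}=0$. Find the unique maximizer $(p_t,\dots,p_T)$ of

$$
\sum_{u=t}^T\Big(f_t(u)p_u-\tfrac12p_u^2\Big)-c'\sum_{u=t}^{T+1}|\Delta p_u|. \tag{A.1}
$$

S2. Hold $w_t=p_t$.

Truncating a plan at $\pm\max\{|w_{t-1}|,\max_u|f_t(u)|\}$ cannot lower (A.1). Hence this $w$ is also square-integrable.

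## B Theory

### B.1 Regularity Conditions

We work in the model of Section 2.1 with $c>0$ and $T<\infty$. The only condition on expected returns is that $\alpha$ is adapted and $\|\alpha\|<\infty$. We write $\theta=1-2/K$.

### B.2 Performance of Algorithms 1 and 2

**Theorem B.1** (Tranche Rule). *Let $w$ be the output of Algorithm 1.*

*(i) If $K>2$, $b=Kc$, and $a=\frac23(K-2)c$, then*
$$\mathrm{SR}_c(w)\ge\frac\theta6\,\mathrm{SR}^*(Kc).$$

*(ii) If $K>1600$, $b=c\sqrt K/10$, and $a=(1-36/\sqrt K)\,b$, then*
$$\mathrm{SR}_c(w)\ge\Big(1-\frac{40}{\sqrt K}\Big)^{1/2}\mathrm{SR}^*(Kc).$$

**Theorem B.2** (Receding Horizon). *Let $K>2$, and let $w$ be the output of Algorithm 2 with $c'=(K+3)c/5$. Then*
$$\mathrm{SR}_c(w)\ge\frac{\theta^{3/2}}{87}\,\mathrm{SR}^*(Kc).$$

### B.3 Sharpness

In the next theorem, forecast-based strategies may be designed with full knowledge of the probability model.

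**Theorem B.3.** *(i) For each $0<K<2$ there is a model in which $\mathrm{SR}^*(Kc)>0$ and every forecast-based strategy has $P_c(w)\le0$.*

*(ii) For each $K>0$ there is a model in which the supremum of $\mathrm{SR}_c(w)$ over forecast-based strategies is strictly below $\mathrm{SR}^*(Kc)$.*

**Corollary B.4** (Equal Costs). *Call an adapted strategy $v\ne0$ $q$-frugal if $c\,\mathrm{TV}(v)\le q\langle\alpha,v\rangle$. If $0<q<1/2$, the rule of Theorem B.1(i) with $K=\sqrt{2/q}$ satisfies*
$$\mathrm{SR}_c(w)\ge\tfrac16\big(1-\sqrt{2q}\big)^2\,\mathrm{SR}_0(v)$$
*for every $q$-frugal $v$. If $q>1/2$, there is a model with a $q$-frugal strategy and no profitable forecast-based strategy.*

### B.4 Extensions and Calendar-Time Portfolios

**Corollary B.5.** *Take any rule in Theorem B.1 or B.2, and let $\kappa$ be its guaranteed fraction.*

*(i) Suppose finitely many stocks have constant costs $c_i$ and conditionally uncorrelated returns with constant variances $\sigma_i^2$. Run the rule on each pair $(\alpha_i/\sigma_i,c_i/\sigma_i)$ and divide its output by $\sigma_i$. The portfolio attains at least $\kappa$ times the optimal Sharpe ratio at costs $Kc_i$.*

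*(ii) Suppose all costs equal $c$, and the returns in (i) also contain a common shock with equal loadings. Then a forecast-based zero-net-investment portfolio attains at least $\kappa$ times the optimal zero-net-investment Sharpe ratio at cost $2Kc$.*

*(iii) For one stock, suppose the rule is run on $\mathbb E_t\widehat\alpha_u$ for an adapted square-integrable $\widehat\alpha$. Then*
$$\mathrm{SR}_c(w)\ge\kappa\,\mathrm{SR}^*(Kc)-2\|\alpha-\widehat\alpha\|.$$

**Proposition B.6.** *For each $K>0$ there is a model of the form (4), with independent fair signs $\xi_s$ and geometric $k_h$, in which $\mathrm{SR}^*(Kc)>0$ and every calendar-time portfolio has $P_c(w)\le0$.*

## C Mathematical Proofs

### C.1 Shadow Prices and Splicing

For an adapted square-integrable process $(Z_t)_{t=1}^{T+1}$, put $(AZ)_t=Z_t-\mathbb E_tZ_{t+1}$. Summation by parts gives

$$
\langle AZ,w\rangle=\mathbb E\sum_{t=1}^{T+1}Z_t\,\Delta w_t. \tag{C.1}
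$$

Consequently,

$$
P_b(w)\le\langle\alpha-AZ,w\rangle\qquad\text{whenever }|Z|\le b. \tag{C.2}
$$

By (3), $X^\rho_{T+1}=0$ and $(1+\rho)X^\rho_t=\alpha_t+\mathbb E_tX^\rho_{t+1}$. That is,

$$
\alpha=\rho X^\rho+AX^\rho. \tag{C.3}
$$

**Lemma C.1.** *For each $b>0$ there is a decomposition $\alpha=w^\circ+AZ^\circ$ with $|Z^\circ|\le b$, $P_b(w^\circ)=\|w^\circ\|^2$, and $\mathrm{SR}^*(b)=\|w^\circ\|$.*

*Proof.* The set $\{AZ:|Z|\le b\}$ is convex and weakly compact. Let $AZ^\circ$ be the projection of $\alpha$ onto it, and set $w^\circ=\alpha-AZ^\circ$. The projection inequality and (C.1) give
$$\langle AZ^\circ,w^\circ\rangle=\max_{|Z|\le b}\langle AZ,w^\circ\rangle=b\,\mathrm{TV}(w^\circ).$$
Hence $P_b(w^\circ)=\|w^\circ\|^2$. By (C.2), $P_b(w)\le\|w^\circ\|\|w\|$ for every $w$. □

Consider a jointly measurable family $(J^\rho)_{\rho>0}$ of adapted $\{0,1\}$-valued processes with $J^\rho_0=J^\rho_{T+1}=0$. Define

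$$
L=\int_0^\infty\rho\,\mathbb E\sum_tJ_t^\rho\,d\rho,\qquad Q_b=\int_0^\infty\mathbb E\sum_t|\Delta J_t^\rho|\,\big(|X_t^\rho|+b\big)\,d\rho,
$$

$$
M_b=\int_0^\infty\rho\,\mathbb E\sum_t\big(|X_t^\rho|-b\big)^+d\rho .
$$

Sums involving increments run to $T+1$. Put $m_t=\int J^\rho_t\,d\rho$. Among subsets of $(0,\infty)$ with measure $m_t$, the interval $(0,m_t)$ minimizes the integral of $\rho$. Therefore

$$
\|m\|^2\le2L. \tag{C.4}
$$

**Lemma C.2** (Splicing). *Let $0<b\le B$, and suppose $|X_t^\rho|\le B$ whenever $J_t^\rho=0$. Then*

$$
\mathrm{SR}^*(B)^2\le2b\Big(M_b+Q_b+\mathrm{SR}^*(b)\sqrt{2L}\Big). \tag{C.5}
$$

*If $B=b$, then also*

$$
\mathrm{SR}^*(b)\le b\sqrt{2L}+\sqrt{2bQ_b}. \tag{C.6}
$$

*Proof.* Take $(w^\circ,Z^\circ)$ from Lemma C.1 at cost $b$, and let $w^*$ be the corresponding strategy at cost $B$. Slice it as $y^\rho=\operatorname{sgn}(w^*)\mathbf 1\{|w^*|>b\rho\}$. Each slice is a nondecreasing function of $w^*$, so

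$$
w^*=b\int y^\rho d\rho,\qquad |\Delta w^*|=b\int|\Delta y^\rho|\,d\rho,\qquad \tfrac12(w^*)^2=b^2\int\rho|y^\rho|\,d\rho .
$$

Since $P_B(w^*)-\frac12\|w^*\|^2=\frac12\mathrm{SR}^*(B)^2$, we obtain

$$
\frac{\mathrm{SR}^*(B)^2}{2b}=\int\Big(P_B(y^\rho)-b\rho\,\mathbb E\sum_t|y_t^\rho|\Big)d\rho. \tag{C.7}
$$

Fix $\rho$ and omit it from the notation. The process $Z=(1-J)X+JZ^\circ$ satisfies $|Z|\le B$. Using (C.3) where $J_t=0$ and $\alpha=w^\circ+AZ^\circ$ where $J_t=1$ gives

$$
(\alpha-AZ)_t=(1-J_t)\rho X_t+J_tw_t^\circ-\mathbb E_t\big[\Delta J_{t+1}(X_{t+1}-Z^\circ_{t+1})\big].
$$

By (C.2) and $|y|\le1$, the integrand in (C.7) is at most

$$
\mathbb E\sum_t\Big[(1-J_t)\rho(|X_t|-b)^++J_t(|w_t^\circ|-b\rho)^++|\Delta J_t|(|X_t|+b)\Big]. \tag{C.8}
$$

The function $(|w^\circ_t|-b\rho)^+$ is nonincreasing in $\rho$. Hence

$$
\int J_t^\rho(|w_t^\circ|-b\rho)^+d\rho\le\frac{|w_t^\circ|^2-\big((|w_t^\circ|-bm_t)^+\big)^2}{2b}\le m_t|w_t^\circ|. \tag{C.9}
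$$

Integrating (C.8) and using the last bound, Cauchy–Schwarz, and (C.4) proves (C.5).

If $B=b$, the first term in (C.8) vanishes and the left side of (C.7) is $\|w^\circ\|^2/(2b)$. The middle expression in (C.9) then yields $\|(|w^\circ|-bm)^+\|^2\le2bQ_b$. The triangle inequality and (C.4) give (C.6). □

For each rule we will prove an inequality

$$
2P_c(w)\ge\kappa_1\|w\|^2+\kappa_2\,\mathrm{SR}^*(Kc)^2, \tag{C.10}
$$

where $\kappa_1,\kappa_2>0$ depend only on $K$. By the arithmetic-geometric mean inequality, it implies $\mathrm{SR}_c(w)\ge\sqrt{\kappa_1\kappa_2}\,\mathrm{SR}^*(Kc)$. This includes the case $w=0$, in which (C.10) forces $\mathrm{SR}^*(Kc)=0$.

### C.2 Proof of Theorem B.1

For Algorithm 1, take $J^\rho=|x^\rho|$. Then $|X_t^\rho|\le b$ whenever $J_t^\rho=0$.

A *trade* of tranche $\rho$ is a maximal run of days $\sigma,\dots,\tau-1$ on which $x^\rho$ equals a constant $\epsilon\in\{-1,1\}$. Its *markup* is $\epsilon(X^\rho_\sigma-X^\rho_\tau)$. Let $G$ be the expected sum of markups, integrated over $\rho$. It is finite because $|X^\rho_t|\le\sum_u|f_t(u)|$ and the range of open tranches is square-integrable.

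**Lemma C.3.** *For any $c_0\ge0$ and $d>0$, the output of Algorithm 1 satisfies $\|w\|^2\le2b^2L$ and*

$$
\frac{P_{c_0}(w)}b\ge aL+M_b+\Big(1-\frac{2c_0}{b-a}\Big)G,\qquad Q_d\le\frac{a+b+2d}{b-a}\,G .
$$

*Proof.* The bound on $\|w\|$ follows from (C.4).

Every trade has $\epsilon X_\sigma>b$ and $\epsilon X_\tau\le a$, so its markup exceeds $b-a$. Each trade causes two units of turnover in its tranche. Thus $\mathrm{TV}(w)/b\le2G/(b-a)$.

By (C.1) and (C.3),
$$\frac{\langle\alpha,w\rangle}b=\int\rho\,\langle X^\rho,x^\rho\rangle\,d\rho+G.$$
The definition of $x$ gives $X_tx_t\ge a|x_t|+(|X_t|-b)^+$. This proves the bound on profit.

Finally, $J$ changes only at the endpoints of trades. For each trade,
$$|X_\sigma|+|X_\tau|+2d\le\epsilon(X_\sigma-X_\tau)+2a+2d.$$
Since the markup exceeds $b-a$, the bound on $Q_d$ follows. □

Put $U=b\sqrt{2L}$, $V=\sqrt{2bQ_b}$, and $\beta=(b-a-2c)/(4b)$. In both parts of the theorem $\beta>0$. Lemma C.3 with $c_0=c$ and $d=b$, together with (C.6), gives

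$$
\|w\|\le U,\qquad \mathrm{SR}^*(b)\le U+V,\qquad 2P_c(w)\ge\frac abU^2+2bM_b+\beta V^2. \tag{C.11}
$$

*Part (i).* Here $a/b=2\theta/3$ and $\beta=\theta/12$. By Cauchy–Schwarz, $U^2/6+V^2/12\ge(U+V)^2/18$. Therefore
$$2P_c(w)\ge\frac\theta2U^2+\frac\theta{18}(U+V)^2.$$
This gives (C.10) with $\sqrt{\kappa_1\kappa_2}=\theta/6$.

*Part (ii).* Write $B=Kc$ and $S=\mathrm{SR}^*(b)$, so that $b/B=1/(10\sqrt K)\le1/8$. Consider an auxiliary run of Algorithm 1 with thresholds $(B/2,B)$, and mark its quantities with tildes. Put $r=(2\widetilde L)^{1/2}$.

Its profit at cost $b$ is at most $S\|\widetilde w\|\le SBr$. Lemma C.3 with $c_0=d=b$ therefore gives

$$
\frac{Br^2}4+\frac{\widetilde G}2\le Sr,\qquad \widetilde Q_b\le\frac72\widetilde G .
$$

It follows that
$$\widetilde Q_b+Sr\le8Sr-\frac74Br^2\le\frac{64S^2}{7B}\le\frac{10S^2}B.$$
Apply (C.5) to the auxiliary family and use $S^2\le2(U^2+V^2)$:

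$$
\mathrm{SR}^*(B)^2\le2bM_b+\frac4{\sqrt K}(U^2+V^2).
$$

For the original thresholds, $a/b=1-36/\sqrt K$ and $\beta=4/\sqrt K$. Substitution into (C.11) yields

$$
2P_c(w)\ge\Big(1-\frac{40}{\sqrt K}\Big)U^2+\mathrm{SR}^*(B)^2,
$$

which gives (C.10) with the stated fraction. □

### C.3 Proof of Theorem B.2

Put $\delta=c'-c$ and $b=Kc$. Then $b=2c'+3\delta$ and $\delta/b=\theta/5$. Write $P=P_c(w)$. We construct a family $J^\rho$ for which $L$ and $Q_b$ are bounded by multiples of $P$.

*Step 1: Profit pays for risk and turnover.* This is the usual improvement property of open-loop feedback control (Bertsekas, 2005). Let $W_t$ be the maximum in (A.1), with $W_{T+1}=-c'|w_T|$. The unused part of a plan remains feasible the next day, and its value is affine in the forecast. Hence
$$W_t\le\alpha_tw_t-\tfrac12w_t^2-c'|\Delta w_t|+\mathbb E_tW_{t+1}.$$
Since $W_1\ge0$, summing gives

$$
P\ge\tfrac12\|w\|^2+\delta\,\mathrm{TV}(w). \tag{C.12}
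$$

*Step 2: Each slice is consistent with every shorter planning horizon.* Fix $\rho$, and set $\ell=\delta\rho$ and $s_t=\mathbf 1\{w_t>\ell\}$. For $v\ge t$ and $s\in\{0,1\}$, let $\Phi_t^v(s)$ be the maximum of

$$
\sum_{u=t}^{v-1}\big(f_t(u)-\ell\big)x_u-c'\sum_{u=t}^v|\Delta x_u|
$$

over binary paths with $x_{t-1}=x_v=s$. In particular $\Phi_t^t=0$. Using the zero path, changing the boundary values, and using the all-ones path give, respectively,

$$
\Phi_t^v(0)\ge0,\qquad|\Phi_t^v(1)-\Phi_t^v(0)|\le2c',\qquad\Phi_t^v(s)\ge\sum_{u=t}^{v-1}(f_t(u)-\ell)-2c'. \tag{C.13}
$$

We claim that for $t\le T$ and $v>t$, some maximizer for $\Phi_t^v(s_t)$ has $x_t=s_t$. The first-order conditions for (A.1) provide $z_t,\dots,z_{T+1}\in[-c',c']$ such that
$$f_t(u)-p_u=z_u-z_{u+1},\qquad z_u\Delta p_u=c'|\Delta p_u|.$$
Extend $p$ by zero and $z$ by its last value, so that these relations hold for all $u\ge t$.

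Suppose $s_t=0$, and a path starts with ones on $t,\dots,n-1$ and has $x_n=0$. Let $j$ be the first day in this run with $p_j>\ell$, or $j=n$ if there is none. Then $j>t$. Replace the path by zero on $t,\dots,j-1$. The gross payoff lost is
$$\sum_{u=t}^{j-1}(f_t(u)-\ell)\le z_t-z_j.$$
If $j<n$, then $\Delta p_j>0$ and $z_j=c'$, so nothing is lost and the cost is unchanged. If $j=n$, at most $2c'$ is lost and $2c'$ is saved.

Suppose instead that $s_t=1$ and the path starts with zeros on $t,\dots,n-1$. Let $j$ be the first day in the run with $p_j\le\ell$, or $j=n$. Filling $t,\dots,j-1$ with ones gains at least $z_t-z_j$. If $j<n$, then $z_j=-c'$ and the cost is unchanged. If $j=n$, a cost of $2c'$ is saved. This proves the claim.

Continuing such a maximizer on the next day gives

$$
\Phi_t^v(s_t)\le s_t(\alpha_t-\ell)+\mathbb E_t\Phi_{t+1}^v(s_t). \tag{C.14}
$$

*Step 3: A discounted potential.* Let $\pi_h=\rho(1+\rho)^{-(h+1)}$ for $h\ge0$. These probabilities have mean $1/\rho$, and $X^\rho_t=\sum_h\pi_h\sum_{u=t}^{t+h-1}f_t(u)$. Define

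$$
Y_t=2c's_t+\sum_{h\ge0}\pi_h\Phi_t^{t+h}(s_t).
$$

Then $Y_{T+1}=0$. By (C.13),

$$
Y_t\ge0,\qquad X_t^\rho\le Y_t+2c'+\delta=b+(Y_t-2\delta). \tag{C.15}
$$

Now use $(1+\rho)\pi_h=\pi_{h-1}$ in (C.14). By (C.13), the quantity $2c's+\Phi(s)$ does not fall when $s$ switches on, and falls by at most $4c'$ when $s$ switches off. Thus

$$
(AY)_t+\rho Y_t\le\mu_t:=s_t(\alpha_t-\ell+2c'\rho)+4c'\,\mathbb E_t(\Delta s_{t+1})^- .
$$

Note that $\mu_t=0$ when $s_t=0$. Put $D=\mu-AY-\rho Y\ge0$. Summing over days gives

$$
\mathbb EY_1+\mathbb E\sum_t(D_t+\rho Y_t)=\Gamma:=\langle\alpha,s\rangle+(2c'-\delta)\rho\,\mathbb E\sum_ts_t+2c'\,\mathrm{TV}(s). \tag{C.16}
$$

*Step 4: Counting excursions.* Set $I_0=0$. Let $I_t=1$ if $s_t=1$, or $Y_t>2\delta$, or both $I_{t-1}=1$ and $Y_t>\delta$. Otherwise let $I_t=0$.

By (C.15), $X^\rho_t\le b$ when $I_t=0$. When $I_t=1$, either $s_t=1$ or $Y_t>\delta$. Hence (C.16) gives

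$$
\rho\,\mathbb E\sum_tI_t\le\rho\,\mathbb E\sum_ts_t+\Gamma/\delta. \tag{C.17}
$$

Call a maximal run $\sigma,\dots,\tau-1$ with $I=1$ a *spell*. We count spells as in Doob's upcrossing inequality. Because $\mu=0$ where $I=0$, equations (C.1) and (C.16) give

$$
\mathbb E\sum_{\text{spells}}(Y_\sigma-Y_\tau)=\langle AY,I\rangle=\mathbb EY_1+\langle D+\rho Y,1-I\rangle\le\Gamma .
$$

Every spell has $Y_\tau\le\delta$. If $Y_\sigma>2\delta$, its contribution is at least $\delta+(Y_\sigma-2\delta)$. Otherwise its contribution is at least $-\delta$, and $s$ switches on at $\sigma$. The expected number of times $s$ switches on is $\mathrm{TV}(s)/2$. Therefore

$$
\mathbb E\sum_{\text{spells}}\big(\delta+(Y_\sigma-2\delta)^+\big)\le\Gamma+\delta\,\mathrm{TV}(s). \tag{C.18}
$$

*Step 5: Splicing.* Algorithm 2 maps $-\alpha$ to $-w$. Repeat Steps 2–4 for this pair, and distinguish the two constructions by superscripts $\pm$. Put $J^\rho=\max(I^+,I^-)$. Then $|X^\rho|\le b$ where $J^\rho=0$.

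Each spell of $J^\rho$ starts together with a spell of $I^+$ or $I^-$. If $\pm X^\rho_\sigma>b$ at its start, then (C.15) shows that a spell of $I^\pm$ starts there, and that $|X^\rho_\sigma|-b\le Y_\sigma^\pm-2\delta$. At its end, $|X^\rho_\tau|\le b$. By (C.18),

$$
\mathbb E\sum_t|\Delta J_t^\rho|(|X_t^\rho|+b)\le\frac{4b}\delta\sum_\pm\big(\Gamma^\pm+\delta\,\mathrm{TV}(s^\pm)\big). \tag{C.19}
$$

Since $s^\pm=\mathbf 1\{\pm w>\delta\rho\}$, we have $\sum_\pm\int\mathrm{TV}(s^\pm)\,d\rho=\mathrm{TV}(w)/\delta$ and

$$
\overline\Gamma:=\sum_\pm\int\Gamma^\pm d\rho=\frac{\langle\alpha,w\rangle}\delta+\frac{(2c'-\delta)\|w\|^2}{2\delta^2}+\frac{2c'\,\mathrm{TV}(w)}\delta .
$$

Using $\langle\alpha,w\rangle=P+c\,\mathrm{TV}(w)$ and then (C.12),

$$
\delta\big(\overline\Gamma+\mathrm{TV}(w)\big)=P+3c'\,\mathrm{TV}(w)+\frac{2c'-\delta}{2\delta}\|w\|^2\le\Big(1+\frac{3c'}\delta\Big)P\le\frac{3b}{2\delta}P .
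$$

Integrating (C.17) and (C.19) now gives

$$
L\le\frac{\|w\|^2}{2\delta^2}+\frac{\overline\Gamma}\delta\le\frac{2bP}{\delta^3},\qquad Q_b\le\frac{6b^2P}{\delta^3}.
$$

By (C.6),
$$\mathrm{SR}^*(b)^2\le(2+\sqrt{12})^2(b/\delta)^3P\le3750\,P/\theta^3.$$
Together with $P\ge\frac12\|w\|^2$, this proves (C.10) with $\kappa_1=1/2$ and $\kappa_2=\theta^3/3750$. Finally, $\sqrt{7500}<87$. □

### C.4 Proof of Theorem B.3

In both examples, the forecasts generate the same filtration as $\alpha$. Let $A'$ denote the operator $A$ for that smaller filtration. For forecast-based strategies, (C.2) holds with $A'$ in place of $A$.

*Part (i).* Choose $\phi\in(0,1)$ with $x:=(2-\phi)c>Kc$. News arrives on days $1,\dots,N$, where $1\le N\le T$ and $\mathbb P(N>t\mid N\ge t)=\phi$ for $t<T$. Let $\xi_t$ be independent fair signs, independent of $N$. Set
$$\alpha_t=x\xi_t\mathbf 1\{t\le N\},\qquad \mathcal F_t=\sigma(N,\xi_1,\dots,\xi_t).$$
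Then $f_t(u)=0$ for $u>t$.

Define $Z_t=c\xi_t$ for $t\le N$. If $N<T$, put $Z_t=-c\xi_N$ for $t>N$. If $N=T$, put $Z_{T+1}=(c-x)\xi_T$. This process is adapted to the smaller filtration, and $|Z|\le c$.

On a news day $t<T$, we have $(A'Z)_t=c\xi_t+(1-\phi)c\xi_t=\alpha_t$. The identity $A'Z=\alpha$ is immediate on all other days. By (C.2), every forecast-based strategy has $P_c(w)\le0$.

The $\mathcal F_t$-adapted strategy $v_t=\xi_t\mathbf 1\{N=T\}$ has
$$P_{Kc}(v)=\phi^{T-1}\big(xT-Kc(T+1)\big),$$
which is positive for large $T$.

*Part (ii).* Fix an integer $n>2K\cdot4^{4K+2}$, and set $q_j=2^{j-n}$ for $0\le j\le n$. The process $\alpha$ starts at $cq_0$. For $j<n$, it stays at $cq_j$ for an independent geometric number of days $\tau_j$, with $\mathbb P(\tau_j>h)=(1-q_j)^h$. It then doubles or drops to zero according to an independent fair coin. The values $0$ and $c$ are absorbing.

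Let $\mathcal F_t$ contain the history of $\alpha$ and all the $\tau_j$. The process $\alpha$ is a martingale up to $T$ in this filtration, so $f_t(u)=\alpha_t$ for $t\le u\le T$.

For $t\le T$, put $Z_t=c$ if $\alpha_t>0$ and $Z_t=-c$ otherwise. Put $Z_{T+1}=Z_T-\alpha_T\mathbf 1\{\alpha_T<c\}$. At level $j<n$, the smaller filtration assigns probability $q_j/2$ to a drop on the next day. Hence $A'Z=\alpha\mathbf 1\{\alpha<c\}$. By (C.2), every forecast-based strategy has
$$\mathrm{SR}_c(w)\le S_0:=\|\alpha\mathbf 1\{\alpha=c\}\|.$$

Let $v=\alpha$ at level $n$, and also during each sojourn $j<n$ that ends by day $T$ and has $q_j\tau_j>4K+2$. Let $v=0$ elsewhere. This strategy is $\mathcal F_t$-adapted. Charge a full round trip to each sojourn. A selected sojourn $j<n$ then contributes at least
$$\tfrac12c^2q_j^2\tau_j-2Kc^2q_j\ge c^2q_j$$
to $P_{Kc}(v)-\frac12\|v\|^2$.

The coins lead to level $j$ with probability $2^{-j}$. Also $\mathbb P(q_j\tau_j>4K+2)\ge4^{-(4K+2)}$, because $(1-q)^{1/q}\ge1/4$ for $q\le1/2$. As $T\to\infty$,

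$$
\tfrac12\mathrm{SR}^*(Kc)^2\ge P_{Kc}(v)-\tfrac12\|v\|^2\ge\tfrac12S_0^2+c^22^{-n}\big(n\,4^{-(4K+2)}-2K\big)-o(1).
$$

The right side exceeds $\frac12S_0^2$ for large $T$. □

### C.5 Proofs of Corollaries B.4 and B.5

*Corollary B.4.* A $q$-frugal strategy gives $\mathrm{SR}^*(Kc)\ge(1-Kq)\,\mathrm{SR}_0(v)$. For $K=\sqrt{2/q}$, both $1-Kq$ and $\theta$ equal $1-\sqrt{2q}$. Now apply Theorem B.1(i). For $q>1/2$, apply Theorem B.3(i) with $K=1/q$, noting that any $v$ with $P_{Kc}(v)>0$ is $q$-frugal. □

*Corollary B.5.* (i) Profits and variances add across stocks. By Cauchy–Schwarz, the squared optimal portfolio Sharpe ratio is at most the sum of the squared single-stock optima. Summing (C.10) over stocks proves the claim.

(ii) Take weights $\omega_i\propto\sigma_i^{-2}$ that sum to one, and put $\widetilde\alpha_i=\alpha_i-\sum_j\omega_j\alpha_j$. Apply (i) to $\widetilde\alpha$ at cost $2c$ to obtain $v$. Hold $w_i=v_i-\omega_i\sum_jv_j$.

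This portfolio has zero net investment. Its gross profit under $\alpha$ equals that of $v$ under $\widetilde\alpha$, and its turnover is at most twice that of $v$. Moreover,
$$\sum_i\sigma_i^2w_i^2=\sum_i\sigma_i^2v_i^2-\frac{(\sum_iv_i)^2}{\sum_i\sigma_i^{-2}}.$$
Thus $w$ inherits the summed inequality (C.10). Every zero-net-investment benchmark has the same gross profit under $\alpha$ and $\widetilde\alpha$, so it is among the benchmarks in (i).

(iii) Replacing $\alpha$ by $\widehat\alpha$ changes every strategy's Sharpe ratio by at most $\|\alpha-\widehat\alpha\|$. Apply this once to the rule and once to the optimum, and use $\kappa\le1$. □

### C.6 Proof of Proposition B.6

Choose $\phi\in(0,1)$ with $\sqrt{(1+\phi)/(1-\phi)}>2\sqrt3K$. Set $k_h=k_0\phi^h$, where $k_0=c(1-\phi)\sqrt{(1-\phi^2)/3}$, and use the filtration generated by the signs. The undiscounted remaining drift is
$$Z_t=\sum_{u\ge t}f_t(u)=\alpha_t\,\frac{1-\phi^{T+1-t}}{1-\phi}.$$
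It satisfies $AZ=\alpha$, $\mathbb EZ_t=0$, and $\mathbb EZ_t^2\le c^2/3$.

For a calendar-time portfolio, $\Delta w_t$ is a constant plus a linear combination $R$ of independent fair signs. Hölder's inequality and $\mathbb ER^4\le3(\mathbb ER^2)^2$ give $(\mathbb ER^2)^{1/2}\le\sqrt3\,\mathbb E|R|$. Symmetry gives $\mathbb E|R|\le\mathbb E|\Delta w_t|$. Hence $\mathbb E[Z_t\Delta w_t]\le c\,\mathbb E|\Delta w_t|$, and (C.1) shows that $P_c(w)\le0$.

Now let $T=2t-1$. On the event $\xi_1=\dots=\xi_t=1$,

$$
Z_t=\frac c{\sqrt3}\sqrt{\frac{1+\phi}{1-\phi}}\,(1-\phi^t)^2,
$$

which exceeds $2Kc$ for large $t$. Buying on this event and holding to the end is profitable at cost $Kc$. Thus $\mathrm{SR}^*(Kc)>0$. □
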